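# On Determinant Tests for Strong Stability and Positive Definiteness

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

At a stationary point with linearly independent active gradients and $p$ weakly active constraints, M. Kojima's criterion for strong stability requires $2^p$ determinants to have the same nonzero sign. We call a subfamily of these determinants a test if it can replace the whole family for all problem data. Equivalently, the corresponding principal minors certify positive definiteness of every real symmetric matrix of order $p$. An elementary sufficient condition is that the family contain a ladder, that is, a sequence from the empty to the full index set which acquires at most one new index at each step. We prove that this condition is necessary if and only if $p\le5$, and that recognizing tests is coNP-hard. Finally, we draw index sets at random, all cardinalities being equally likely. With probability tending to one, $3p^3\log p$ draws give a test which contains no ladder, whereas $cp^3/\log p$ draws, for a small constant $c>0$, do not give a test.

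## 1. INTRODUCTION

In their paper [11] H. Th. Jongen, T. Möbert, J. Rückmann, and K. Tammer studied the matrices

$$
\tilde M(J)=\begin{pmatrix}A&B&C(J)\\-B^T&0&0\\-C(J)^T&0&0\end{pmatrix},\qquad J\subset P:=\{1,\dots,p\}. \tag{1.1}
$$

Here $A$ is a symmetric $(n,n)$ matrix, $B$ is an $(n,m)$ matrix, and $C(J)$ consists of those columns of an $(n,p)$ matrix $C$ whose indices lie in $J$. In optimization $A$ is the Hessian of the Lagrangian, $C$ contains the gradients of the binding inequality constraints with vanishing multiplier, and $B$ contains the other active gradients. If the active gradients are linearly independent, strong stability in the sense of M. Kojima [12] is equivalent to the condition

$$
\operatorname{sign}\det\tilde M(J)\ \text{ is constant and nonvanishing for } J\subset P. \tag{1.2}
$$

By [11, Theorem 3.1], (1.2) holds iff $\tilde M(\emptyset)$ is nonsingular and its Schur complement in $\tilde M(P)$ is positive definite. This is S. M. Robinson's condition for strong regularity [15].

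The proof in [11] uses simple chains of subspaces, and it shows that (1.2) need only be checked along one maximal chain of index sets. We ask which other families of index sets will do, and whether anything resembling a chain is needed. A family $\mathcal F$ of subsets of $P$ is called a *test* if, for all $n,m,A,B,C$ as above, (1.2) holds as soon as $\operatorname{sign}\det\tilde M(J)$ is constant and nonvanishing for $J\in\mathcal F$.

The closest earlier work we know concerns principal minors. V. Futorny, V. V. Sergeichuk, and N. Zharko [6] gave criteria for positive definiteness which use one *sum* of principal minors of each order, and classified them for matrices of order three. M. Zhang and P. Ding [18] reduced the number of minors needed for semidefiniteness, choosing them in dependence on the matrix. T. Boege, J. Selover, and M. Zubkov [3] studied the sign patterns of all principal minors which obey a natural local rule. They found that all such patterns are realized by symmetric matrices up to order four, left one symmetry class undecided in order five, and showed that asymptotically almost none is realized. Random principal submatrices are used in [1] and [14] to detect that one given matrix is far from semidefinite. A test, in contrast, sees only signs of determinants and has to be correct for all matrices simultaneously.

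In Section 2 we pass to the Schur complement and introduce ladders, which express exactly what eigenvalue interlacing yields. We also show that the maximal chains are the only tests of minimum size.

In Section 3 we prove that every test contains a ladder if $p\le5$, and we give an explicit test without a ladder for $p=6$. The same construction shows that recognizing tests is coNP-hard. Hence, unless P = NP, no criterion checkable in polynomial time describes them for all $p$.

In Section 4 we draw index sets at random, all cardinalities being equally likely. The number of draws needed for a test is shown to be $p^3$ up to a logarithmic factor, although exponentially many draws are needed for a ladder.

All matrices are real, and $p\ge1$. The inertia $\operatorname{In}(S)$ of a symmetric matrix lists its numbers of positive, negative, and zero eigenvalues, and $\eta(S)$ is the second of these. By $S_J$ we denote the principal submatrix with indices in $J$; the matrix $S_\emptyset$ counts as positive definite, with determinant $1$. We write $e_i$ for the unit vectors, $\mathbb R^J$ for the span of the $e_i$ with $i\in J$, and $\mathbf 1$ for a vector of ones. Norms are Euclidean or spectral, and logarithms are natural. For the determinant and inertia formulas for Schur complements see [4].

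## 2. TESTS AND THE SCHUR COMPLEMENT

If $\tilde M(\emptyset)$ is nonsingular, its Schur complement in $\tilde M(P)$ is $S=C^TZC$, where $Z$ is the upper left $(n,n)$ block of $\tilde M(\emptyset)^{-1}$. Changing the sign of the last $m$ rows makes $\tilde M(\emptyset)$ symmetric and does not affect $Z$. So $S$ is symmetric, and

$$
\det\tilde M(J)=\det\tilde M(\emptyset)\,\det S_J. \tag{2.1}
$$

Every nonsingular symmetric $S$ occurs: take $m=0$, $C=I$, $A=S^{-1}$. These data belong to the origin in the problem $\min\{\frac12x^TAx\mid x\le0\}$. Consequently, the results below are unchanged if only data from optimization problems with linearly independent active gradients are admitted.

**Lemma 2.1.** *A family $\mathcal F$ is a test iff it contains $\emptyset$ and $P$, and every symmetric $(p,p)$ matrix $S$ with $\det S_J>0$ for all $J\in\mathcal F$ is positive definite.*

*Proof.* Sufficiency follows from (2.1). Let $\mathcal F$ be a test. The principal minors of $(p-\frac12)I-\mathbf 1\mathbf 1^T$ are positive for $J\ne P$ and negative for $J=P$. Those of its inverse are negative for $J\ne\emptyset$ and positive for $J=\emptyset$. Hence $P,\emptyset\in\mathcal F$. If now $\det S_J>0$ on $\mathcal F$, then $S$ is nonsingular and so occurs in (2.1). All its principal minors are therefore positive. ∎

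A *ladder* is a sequence $\emptyset=J_0,J_1,\dots,J_r=P$ with $|J_{i+1}\setminus J_i|\le1$ for all $i$. Thus each step may drop any number of indices, but adds at most one.

**Corollary 2.2.** *A family which contains a ladder is a test.*

*Proof.* If $S_{J_i}$ is positive definite, then $S_{J_{i+1}}$ has at most one nonpositive eigenvalue. If its determinant is positive, it has none. ∎

**Remark 2.1.** Suppose that $\mathcal F$ contains $\emptyset$ and $P$, but no ladder. Let $\mathcal R$ consist of the members which can be reached from $\emptyset$ by ladder steps within $\mathcal F$, and put
$$\nu(J)=\min\Big\{2,\ \min_{I\in\mathcal R}|J\setminus I|\Big\}.$$
Then $\nu$ is even on $\mathcal F$, $\nu(\emptyset)=0$, $\nu(P)=2$, and adding an index raises $\nu$ by $0$ or $1$. So interlacing alone cannot exclude an indefinite matrix with $\eta(S_J)=\nu(J)$ and positive minors on $\mathcal F$.

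**Remark 2.2.** Without the symmetry of $A$ no index set could be omitted from (1.2); this is presumably folklore. For $\emptyset$ and $P$ see Lemma 2.1. For $K=\{1,\dots,k\}$, $0<k<p$, let $E$ be a matrix of ones and
$$S=\begin{pmatrix}kI_k-\mathbf 1\mathbf 1^T&E\\-E^T&I\end{pmatrix}.$$
Then $x^TSx\ge0$, with equality only for multiples of $\sum_{i\in K}e_i$. Hence all principal minors are nonnegative, and only $S_K$ is singular. Now take $m=0$, $C=I$, $A=S^{-1}$.

**Theorem 2.3.** *Every test contains a set of each cardinality $0,\dots,p$. The tests with exactly $p+1$ members are the maximal chains.*

This and all later negative results rest on the next lemma. Let $L\subset\mathbb R^p$ be a linear subspace, and let

$$
q=q_0-\varphi_1^2-\varphi_2^2, \tag{2.2}
$$

where $q_0$ is a positive semidefinite quadratic form and $\varphi_1,\varphi_2$ are linear forms. We call $J$ *low* if $q$ is positive semidefinite on $L\cap\mathbb R^J$, and *high* if $q$ is negative definite on some two-dimensional subspace of $L\cap\mathbb R^J$. Subsets of low sets are low, and supersets of high sets are high.

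**Lemma 2.4.** *There is a symmetric matrix $S$ such that $S_J$ is positive definite for all low $J$, and $\operatorname{In}(S_J)=(|J|-2,2,0)$ for all high $J$. In particular, if $P$ is high, a family consisting of low and high sets is not a test.*

*Proof.* Let $S$ be the matrix of $q(x)+\varepsilon\|x\|^2+\gamma\operatorname{dist}(x,L)^2$, where $\gamma\ge0$. For each high $J$ fix a plane in $L\cap\mathbb R^J$ on which $q$ is negative definite, and take $\varepsilon>0$ so small that $S$ is negative definite on all these planes. Since $S$ is positive definite on $\operatorname{Ker}\varphi_1\cap\operatorname{Ker}\varphi_2$, the assertion on high sets follows. For low $J$ the form $q(x)+\varepsilon\|x\|^2$ is positive definite on $L\cap\mathbb R^J$. By the lemma of Finsler and Debreu [5], $S_J$ is then positive definite for all large $\gamma$. ∎

*Proof of Theorem 2.3.* Put $\ell_s(x)=\sum_i i^sx_i$. For $0<k<p$ take
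$$L=\{x\mid\ell_s(x)=0,\ 0\le s<k-1\},\qquad q=-\ell_{k-1}^2-\ell_k^2.$$
By Vandermonde's determinant, sets with fewer than $k$ elements are low and sets with more than $k$ elements are high. Together with Lemma 2.1 this proves the first assertion.

Maximal chains are tests by Corollary 2.2. Suppose that $J_0,\dots,J_p$, with $|J_i|=i$, is not a chain, and let $k$ be minimal with $J_k\not\subset J_{k+1}$. Then $J_i\subset J_k$ for $i\le k$, and $|J_i\setminus J_k|\ge2$ for $i>k$. Apply Lemma 2.4 with $L=\mathbb R^{P\setminus J_k}$ and $q=-\ell_0^2-\ell_1^2$. ∎

## 3. TESTS WITHOUT A LADDER

Remark 2.1 suggests a converse of Corollary 2.2. The following two theorems show how far it is true.

**Theorem 3.1.**

(a) *For $p\le5$, a family is a test iff it contains a ladder.*

(b) *For every $p\ge6$ there is a test without a ladder. For $p=6$ one such test consists of $\emptyset$, $P$, all singletons, and the sets*
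$$\{i,i+2\},\quad\{i,i+1,6\},\quad\{i,i+1,i+2,6\},\quad\{i,i+1,i+2,i+3,6\}, \tag{3.1}$$
*where $i\in\{1,\dots,5\}$ and the sums are reduced modulo $5$ to this range.*

**Theorem 3.2.** *It is coNP-hard to decide whether a family, given as a list of subsets of $P$, is a test.*

We begin with a construction used in both proofs. Write $P=V\cup\{z\}$ with $z\notin V\neq\emptyset$. Let $E_0,E_1$ be disjoint sets of edges on the vertex set $V$, such that each vertex lies on an edge of $E_1$. The family $\mathcal F(E_0,E_1)$ consists of

(i) $\emptyset$, all singletons of $P$, and the edges in $E_0$;

(ii) for each $ab\in E_1$, the sets of a chain leading from $\{a,b,z\}$ to $P$ one element at a time.

Every set in (ii) has at least two elements outside any given set in (i). Hence $\mathcal F(E_0,E_1)$ contains no ladder.

**Lemma 3.3.** *Suppose that $\mathcal F(E_0,E_1)$ is not a test, and let $w\in V$. Then there are vectors $g_v\in\mathbb R^2$, $v\in V$, such that, with $[ab]:=\det(g_a,g_b)$:*

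(a) *$[ab]\ne0$ if $ab\in E_1$;*

(b) *$[ab]\,[bc]<0$ if $ab,bc\in E_1$ and $ac\in E_0$;*

(c) *the first coordinate of $g_v$ is positive if $wv\in E_0$.*

*Proof.* By Lemma 2.1 there is a symmetric $S$, not positive definite, whose minors are positive on the family. Along a chain in (ii), $\eta(S_J)$ is even and grows by at most one per step, so it is constant. It is positive at $P$ and at most $3$ at $\{a,b,z\}$. Thus it equals $2$.

After a diagonal congruence we have $S_{ii}=1$ for all $i$, and $s_v:=S_{zv}\ge0$ for $v\in V$. Let $T=ss^T-S_V$, the negative of the Schur complement of $S_{zz}$. Then $T$ has exactly two positive eigenvalues, and $T_{\{a,b\}}$ is positive definite for $ab\in E_1$. In particular $T_{vv}=s_v^2-1>0$ for all $v$. For $ac\in E_0$ we have $|S_{ac}|<1$, so
$$T_{ac}>s_as_c-1\ge\sqrt{(s_a^2-1)(s_c^2-1)}=\sqrt{T_{aa}T_{cc}}.$$
Applying a positive diagonal congruence to $T$, we may therefore assume

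$$
T_{vv}=1,\qquad |T_{ab}|<1\quad(ab\in E_1),\qquad T_{ac}>1\quad(ac\in E_0). \tag{3.2}
$$

Put $t=Te_w$. The matrix $T-tt^T$ is the Schur complement of $T_{ww}$ bordered by zeros, so it has exactly one positive eigenvalue. Hence $T=G^TG-H^TH$, where $G$ has two rows, the first being $t^T$. Let $g_v$ be the columns of $G$. Then (c) follows from (3.2).

For $ab\in E_1$ let $G_{ab}$ and $H_{ab}$ consist of the columns $a,b$, in this order. Since $G_{ab}^TG_{ab}-H_{ab}^TH_{ab}$ is positive definite, $G_{ab}$ is nonsingular and $K_{ab}:=H_{ab}G_{ab}^{-1}$ has norm less than $1$. This gives (a). In the situation of (b),
$$\begin{pmatrix}T_{ab}&T_{ac}\\1&T_{bc}\end{pmatrix}=G_{ab}^T\,(I-K_{ab}^TK_{bc})\,G_{bc}.$$
The left side has negative determinant by (3.2). The middle factor on the right has positive determinant, because $\|K_{ab}^TK_{bc}\|<1$. This gives (b). ∎

*Proof of Theorem 3.1.* (b) The stated family is $\mathcal F(E_0,E_1)$ with $z=6$, where $E_1$ consists of the sides and $E_0$ of the diagonals of a pentagon. If it were not a test, the signs of $[12],[23],[34],[45],[51]$ would alternate cyclically by Lemma 3.3(b). This is impossible, since five is odd.

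Next let $\mathcal F$ be a test without a ladder, for any $p$, and adjoin the set $\{1,\dots,p+1\}$. The new family is a test for $p+1$, by the argument of Corollary 2.2. A ladder in it could reach the new set only from $P$, so there is none. This proves (b), and it reduces (a) to the case $p=5$.

(a) Let $p=5$, and let $\mathcal F$ contain $\emptyset$ and $P$, but no ladder. With $\mathcal R$ as in Remark 2.1, let $\mathcal D$ consist of all subsets of members of $\mathcal R$, and $\mathcal E$ of all subsets of complements of members of $\mathcal F\setminus\mathcal R$. These two families are nonempty and closed under taking subsets, and

$$
|I\cup K|\le3\qquad(I\in\mathcal D,\ K\in\mathcal E). \tag{3.3}
$$

We claim that for any two families with these properties there is a symmetric $S$ with $\operatorname{In}(S)=(3,2,0)$ such that $S_I$ and $(S^{-1})_K$ are positive definite for all $I\in\mathcal D$, $K\in\mathcal E$.

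For a matrix of this inertia, $(S^{-1})_K$ is positive definite iff $S_{P\setminus K}$ is nonsingular with two negative eigenvalues. So the claim implies that $\mathcal F$ is not a test. Moreover, by Lemma 2.4, the claim follows if we find $L$ and $q$ for which the members of $\mathcal D$ are low and the complements of the members of $\mathcal E$ are high. Since $S$ may be replaced by $S^{-1}$, we are free to interchange $\mathcal D$ and $\mathcal E$.

*Case 1: one of the families contains a triple,* say $\{1,2,3\}\in\mathcal E$. By (3.3) all members of $\mathcal D$ lie in this triple. Put $d(J)=\min_{I\in\mathcal D}|J\setminus I|$. It suffices to make $J$ low if $d(J)=0$, and high if $d(J)\ge2$. Up to permutation, the list of maximal members of $\mathcal D$ is one of
$$(\emptyset),\ \ (1),\ \ (1,2),\ \ (1,2,3),\ \ (12),\ \ (12,13),\ \ (12,13,23),\ \ (123),\ \ (12,3).$$

In the first eight cases $\mathcal D$ is the family of linearly independent sets of columns of a $(3,5)$ matrix. Its last two columns vanish, and the first three are, respectively,
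$$(0,0,0),\ (e_1,0,0),\ (e_1,e_1,0),\ (e_1,e_1,e_1),\ (e_1,e_2,0),\ (e_1,e_2,e_2),\ (e_1,e_2,e_1+e_2),\ (e_1,e_2,e_3).$$
Let $L$ be its kernel, so that $\dim(L\cap\mathbb R^J)=d(J)$. Take $q_0=0$ and generic $\varphi_1,\varphi_2$ in (2.2).

In the ninth case take $L=\{x\mid x_1+x_2+x_3=0\}$, $q_0=0$, and $\varphi_1,\varphi_2$ generic among the forms vanishing at $e_1-e_2$. Then $\{1,2\}$ and $\{3\}$ are low. The minimal sets with $d(J)\ge2$ are $45$, $134$, $135$, $234$, $235$. For each of them $L\cap\mathbb R^J$ is a plane not containing $e_1-e_2$, so they are high.

*Case 2: neither family contains a triple.* Let $\Gamma$ and $\Gamma'$ be the graphs formed by the pairs in $\mathcal D$ and $\mathcal E$. By (3.3), each edge of $\Gamma$ meets each edge of $\Gamma'$.

Apart from isolated vertices, one of the two graphs is a star (possibly without edges), a triangle, two disjoint edges, or a path with three edges. Indeed, a graph without two disjoint edges is a star or a triangle. If $\Gamma$ contains $12$ and $34$, then $\Gamma'$ lies in the four-cycle $\{13,14,23,24\}$. Every proper subgraph of this cycle is on our list, and if $\Gamma'$ is the whole cycle, then $\Gamma=\{12,34\}$. So we may assume that $\Gamma$ is on the list.

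For points $(t_i,u_i)\in\mathbb R\times\mathbb R^2$, $i\in P$, put
$$L=\Big\{x\ \Big|\ \sum x_i=0\Big\},\qquad q(x)=\Big(\sum x_it_i\Big)^2-\Big\|\sum x_iu_i\Big\|^2.$$
Singletons are low. We shall choose the points such that

$$
|t_i-t_j|>\|u_i-u_j\|\ \text{ for } ij\in\Gamma,\quad\text{and every triple containing no edge of }\Gamma\text{ is high.} \tag{3.4}
$$

These conditions are open, so after a perturbation any four of the points are affinely independent as well. Then all sets with at least four elements are high. By (3.4) the edges of $\Gamma$ are low and the complements of the edges of $\Gamma'$ are high, as required.

To obtain (3.4), note that a triple is high if its points $u_i$ are not collinear and the affine function with values $t_i$ at $u_i$ has a gradient of norm less than $1$.

If $\Gamma$ is a triangle or two disjoint edges, assign points in general position in the plane to its connected components, isolated vertices included. Let $u_i$ be the point of the component of $i$, and put $t_i=i\delta$ with small $\delta>0$. A triple without an edge meets three components, and its gradient is $O(\delta)$.

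If $\Gamma$ is a star with center $1$, first place $u_1$ and the points of the other nonleaves in general position. Put $t_1=\delta$ and $t_i=0$ for $i\ne1$, with small $\delta>0$. Then place the leaves at distance less than $\delta$ from $u_1$, keeping general position. A triple without an edge has gradient $0$ if it omits $1$, and $O(\delta)$ otherwise.

If $\Gamma=\{12,23,34\}$, put $u_i=(i,0)$ for $i\le4$, $u_5=(0,1/\delta)$, and $(t_1,\dots,t_5)=(0,\frac32,0,\frac32,0)$. The triples without an edge are $135$, $145$, $245$. As $\delta\to0$, their gradients tend to $(0,0)$, $(\frac12,0)$, $(0,0)$. ∎

In the next proof clauses are represented by triangles which must not be oriented cyclically. This device is familiar from the comparability sandwich problem of M. C. Golumbic, H. Kaplan, and R. Shamir [7].

*Proof of Theorem 3.2.* Given a finite set $\Omega$ and a list of three-element subsets, it is NP-complete to decide whether $\Omega$ can be colored red and blue so that no listed triple is monochromatic [13].

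Let $V$ consist of two vertices $w,w'$, two vertices $\omega',\omega''$ for each $\omega\in\Omega$, and three vertices $h_1,h_2,h_3$ for each listed triple $h=(\omega_1,\omega_2,\omega_3)$. With $i$ taken modulo $3$, put
$$E_1=\{ww',\ \omega'\omega'',\ h_ih_{i+1},\ h_{i+1}\omega_i'\},\qquad E_0=\{wh_i,\ h_i\omega_i',\ h_{i+1}\omega_i''\},$$
where $\omega,h,i$ run through all their values. These edge sets are disjoint, $E_1$ covers $V$, and $\mathcal F(E_0,E_1)$ can be listed in polynomial time. We show that this family fails to be a test iff a coloring exists.

Suppose it is not a test. Take the vectors of Lemma 3.3, and color $\omega$ by the sign of $[\omega'\omega'']$. Two applications of Lemma 3.3(b) along the path $h_i,h_{i+1},\omega_i',\omega_i''$ show that $[h_ih_{i+1}]$ has the sign of $[\omega_i'\omega_i'']$. By Lemma 3.3(c), this is also the sign of the slope of $g_{h_{i+1}}$ minus the slope of $g_{h_i}$. The three differences of slopes add up to zero, so $h$ is not monochromatic.

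Conversely, let a coloring be given. Put $t(w)=1$ and $t(w')=0$. Let $(t(\omega'),t(\omega''))$ be $(0,2)$ for red and $(2,0)$ for blue $\omega$. As $h$ is not monochromatic, we can distribute the values $0,1,2$ over $h_1,h_2,h_3$ so that $t(h_{i+1})>t(h_i)$ iff $\omega_i$ is red. Then $|t(a)-t(b)|\ge1$ for $ab\in E_1$, and $|t(a)-t(b)|\le1$ for $ab\in E_0$. Take $L=\{x\mid\sum_{i\in P}x_i=0\}$ and
$$q(x)=\frac12\sum_{v\in V}x_v^2+\varepsilon\sum_{ab\in E_1}x_ax_b-\Big(\sum_{v\in V}t(v)x_v\Big)^2-\gamma x_z^2 .$$
For small $\varepsilon>0$ and all $\gamma>0$ this is of the type (2.2). We have $q(e_a-e_b)\ge0$ for $ab\in E_0$, so the sets in (i) are low. For $ab\in E_1$ we have $q(e_a-e_b)<0$. Hence, for large $\gamma$, $q$ is negative definite on the span of $e_a-e_b$ and $e_z-e_a$, and the sets in (ii) are high. By Lemma 2.4 the family is not a test. ∎

## 4. ON RANDOMLY CHOSEN INDEX SETS

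The test (3.1) still consists largely of chains. We now show that tests can be obtained without arranging any chains. Let $\mathcal F_N=\{J_1,\dots,J_N\}$, where the $J_j$ are drawn independently as follows: the cardinality is uniform on $\{0,\dots,p\}$, and the set is uniform among those of that cardinality.

**Theorem 4.1.** *There is an absolute constant $c>0$ such that, for $N=N(p)$, each of the following holds with probability tending to $1$ as $p\to\infty$.*

(a) *If $N\ge3p^3\log p$, then $\mathcal F_N$ is a test.*

(b) *If $N\le cp^3/\log p$, then $\mathcal F_N$ is not a test.*

(c) *If $N\le2^{p/2}$, then $\mathcal F_N$ contains no ladder.*

Part (a) follows from a standard argument of learning theory; compare also the counting of sign patterns in [3]. The difficulty in (b) is that almost $p^3$ inequalities have to be satisfied with only about $p^2/2$ matrix entries. The next lemma disposes of all but a fraction $O(1/p)$ of them. For a positive definite matrix $T$ and an index set $K$ put
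$$f(T,K)=\mathbf 1^T(T_K)^{-1}\mathbf 1,\qquad f(T,\emptyset)=0.$$

**Lemma 4.2.** *Let $P$ be the disjoint union of $X$ and $Y$, let $0\le k\le|Y|-2$, let $T$ be a positive definite matrix indexed by $X$, and let $\theta>0$. Suppose that every $J\in\mathcal F$ satisfies*

$$
f(T,J\cap X)<\theta\ \text{ if }|J\cap Y|=k,\qquad f(T,J\cap X)>\theta\ \text{ if }|J\cap Y|=k+1. \tag{4.1}
$$

*Then $\mathcal F$ is not a test.*

*Proof.* Put $\tau(x)=\sum_{i\in X}x_i$ and $\ell_s(x)=\tau(x)+\sum_{i\in Y}(i+1)^sx_i$. For $\delta>0$ take
$$L=\{x\mid\ell_s(x)=0,\ 0\le s<k\},\qquad q=x_X^TTx_X-\theta^{-1}(\tau+\delta^2\ell_{k+1})^2-\delta^2\ell_k^2 .$$
Let $J\in\mathcal F\cup\{P\}$ and $K=J\cap X$. We distinguish four cases, using Vandermonde's determinant in each.

If $|J\cap Y|<k$, then $\tau$ and all $x_i$ with $i\in Y$ vanish on $L\cap\mathbb R^J$. There $q=x_X^TTx_X$, and $J$ is low.

If $|J\cap Y|\ge k+2$, then $\ell_0,\dots,\ell_{k+1}$ are linearly independent on $\mathbb R^{J\cap Y}$, where $q=-\theta^{-1}\delta^4\ell_{k+1}^2-\delta^2\ell_k^2$. So $J$ is high. This applies to $J=P$.

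If $|J\cap Y|=k$, the $x_i$ with $i\in K$ are coordinates on $L\cap\mathbb R^J$. As $\delta\to0$, the matrix of $q$ tends to $T_K-\theta^{-1}\mathbf 1\mathbf 1^T$, which is positive definite by (4.1). So $J$ is low for small $\delta$.

If $|J\cap Y|=k+1$, the $x_i$ with $i\in K$, together with $\delta\ell_k$, are coordinates on $L\cap\mathbb R^J$. On this space $\ell_{k+1}$ is a linear combination of $\tau$ and $\ell_k$ with coefficients independent of $\delta$. Hence the matrix of $q$ tends to
$$\begin{pmatrix}T_K-\theta^{-1}\mathbf 1\mathbf 1^T&0\\0&-1\end{pmatrix},$$
which has two negative eigenvalues by (4.1). So $J$ is high for small $\delta$.

Now Lemma 2.4 applies. ∎

We shall use the following known facts. A *sign vector* has independent entries, uniform on $\{-1,1\}$, and $c_0>0$ is an absolute constant.

(F1) [8, 2] Consider a class of subsets of a finite probability space, each of measure at least $\epsilon$, which cuts out at most $\Pi$ different subsets from any $2N$ points. If $N\ge8/\epsilon$, the probability that $N$ independent points miss some member of the class is at most $2\Pi\,2^{-\epsilon N/2}$.

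(F2) [17] If $r\ge d$, then $r$ real polynomials of degree at most $p$ in $d$ variables have at most $(4\mathrm e\,pr/d)^d$ sign patterns without zeros.

(F3) (Bounded differences [16].) Let $Z$ be a function of at most $p$ independent variables, each of which can change it by at most $2$. Then $\Pr(|Z-\mathbb EZ|>u)\le2\exp(-u^2/(2p))$.

(F4) (Hanson–Wright [16].) If $R$ has order at most $p$, $\|R\|\le2$, and $s$ is a sign vector, then $\Pr(|s^TRs-\operatorname{tr}R|>u)\le2\exp(-c_0\min\{u^2/p,u\})$.

(F5) (Bernstein [16].) Let $\sigma,\xi_1,\xi_2,\dots$ be independent sign vectors, $\sigma$ having at most $r$ entries, and let $\|x\|=1$. Then $\Pr(|\sum_j\sigma_j(\xi_j^Tx)^2|>u)\le2\exp(-c_0\min\{u^2/r,u\})$.

*Proof of Theorem 4.1.* A family containing a test is a test. So we may take $N=\lceil3p^3\log p\rceil$ in (a) and $N=\lfloor cp^3/\log p\rfloor$ in (b).

(a) A draw has the law of a uniformly chosen member of a uniformly chosen maximal chain. If $S$ is symmetric but not positive definite, the set $\{J\mid\det S_J\le0\}$ meets every maximal chain. Its measure is therefore at least $1/(p+1)$.

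We bound the number $\Pi$ for the class of these sets. Given $2N$ index sets, choose one matrix for each subset that is cut out, and subtract from the minors a positive constant smaller than all their positive values at these matrices. Then (F2), with $d=p(p+1)/2$, gives
$$\log\Pi\le d\log(8\mathrm e\,pN/d)=(1+o(1))\,p^2\log p .$$
By (F1), the probability that some symmetric $S$ which is not positive definite has positive minors on $\mathcal F_N$ is at most
$$\exp\Big(\big(1-\tfrac32\log2+o(1)\big)\,p^2\log p\Big).$$
This tends to zero, since $\frac32\log2>1$. Also $\emptyset,P\in\mathcal F_N$ with probability tending to $1$. Now apply Lemma 2.1.

(b) Split $P$ into $X$ and $Y$ with $|X|=\lfloor p/2\rfloor$, and put $k=\lfloor|Y|/2\rfloor$ and $\Delta=\sqrt{p\log p}$. We generate the draws as $J_j=\{i\mid U_{ji}<t_j\}$, where all $t_j$ and $U_{ji}$ are independent and uniform on $[0,1]$. This gives the required law, and $|J_j\cap Y|$ is uniform on $\{0,\dots,|Y|\}$.

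Put $\sigma_j=1$ if $|J_j\cap Y|=k$, $\sigma_j=-1$ if $|J_j\cap Y|=k+1$, and $\sigma_j=0$ otherwise. Call $j$ *critical* if $\sigma_j\ne0$. Let
$$K_j=J_j\cap X,\qquad K_j^0=\{i\in X\mid U_{ji}<\tfrac12\},$$
and let $\xi_j\in\mathbb R^X$ equal $1$ on $K_j^0$ and $-1$ on $X\setminus K_j^0$. The $\xi_j$ are independent sign vectors, and they are independent of the $\sigma_j$. Following the outer product rule of associative memories [10], define

$$
W=\alpha\sum_j\sigma_j\xi_j\xi_j^T,\qquad W_j=W-\alpha\sigma_j\xi_j\xi_j^T,\qquad\alpha=\kappa\Delta/p^2. \tag{4.2}
$$

We shall verify (4.1) for $T=I+W$. The constants $\kappa$ and $c$ are fixed at the end; the constants $c_1,c_2$ below do not depend on them.

*Step 1: the norm of $W$.* The number of critical indices is binomial with mean at most $4N/p$. With probability tending to $1$ it is at most $r:=8cp^2/\log p$, and $r\ge p$ for large $p$. Given the set of critical indices, the corresponding $\sigma_j$ form a sign vector.

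The unit sphere of $\mathbb R^X$ has a $\frac14$-net of at most $9^p$ points, and the norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. Apply (F5) at each point of the net, with $u$ a large absolute multiple of $\sqrt{rp}$. With probability tending to $1$ we obtain
$$\|W\|\le c_1\alpha\sqrt{rp}=c_1\kappa\sqrt{8c}.$$
We require $c_1\kappa\sqrt{8c}\le\frac14$. Since $\|W-W_j\|\le\alpha p\to0$, we then have, with probability tending to $1$,

$$
\|W\|\le\tfrac12\quad\text{and}\quad\|W_j\|\le\tfrac12\ \text{ for all }j. \tag{4.3}
$$

*Step 2: the sets $K_j$.* Apply (F3) with $u=3\Delta$, conditionally on $t_j$. With probability $1-O(Np^{-4})=1-o(1)$, for all $j$ the numbers
$$|J_j\cap Y|,\qquad|K_j\,\triangle\,K_j^0|,\qquad|K_j^0|$$
lie within $3\Delta$ of $t_j|Y|$, $|t_j-\frac12|\,|X|$, and $\frac12|X|$, respectively. For critical $j$ the first estimate gives $|t_j-\frac12|\,|Y|\le3\Delta+1$. Hence

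$$
|K_j\,\triangle\,K_j^0|\le7\Delta,\qquad|K_j|=p/4+O(\Delta)\qquad(j\text{ critical}). \tag{4.4}
$$

*Step 3: the value of $f$ without the $j$th term.* For symmetric $W'$ with $\|W'\|\le\frac12$, let $g(W',K)$ be the trace of $((I+W')_K)^{-1}$, and let $\bar g(W')$ be its average over all $K\subset X$. The eigenvalues of these inverses lie in $[\frac23,2]$. By interlacing, adding an index to $K$ changes $g$ by at most $2$. A rank-one change of $W'$ within the ball $\|W'\|\le\frac12$ changes the inverse by a matrix of rank at most one and norm at most $2$. So it also changes $g$ by at most $2$. On the event (4.3) put $\theta=\bar g(W)>0$.

Fix $j$. The matrix $W_j$ is independent of $(K_j,K_j^0)$. Its law is unchanged if we replace it by $DW_jD$, where $D$ is diagonal with an independent sign vector $s$ on the diagonal. This replacement preserves $\|W_j\|$ and $g(W_j,K_j)$, and it turns $f(I+W_j,K_j)$ into
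$$s_{K_j}^T\big((I+W_j)_{K_j}\big)^{-1}s_{K_j}.$$
By (F4), for a suitable absolute constant $c'$, the event
$$\|W_j\|\le\tfrac12,\qquad|f(I+W_j,K_j)-g(W_j,K_j)|>c'\Delta$$
has probability $O(p^{-4})$. Since $K_j^0$ is a uniform subset of $X$, (F3) gives the same bound for the event
$$\|W_j\|\le\tfrac12,\qquad|g(W_j,K_j^0)-\bar g(W_j)|>3\Delta.$$
With probability tending to $1$, neither event occurs for any $j$.

Under (4.3) and (4.4) we also have $|g(W_j,K_j)-g(W_j,K_j^0)|\le14\Delta$ and $|\bar g(W_j)-\theta|\le2$ for critical $j$. Altogether, with probability tending to $1$,

$$
|f(I+W_j,K_j)-\theta|\le c_2\Delta\qquad(j\text{ critical}). \tag{4.5}
$$

*Step 4: the effect of the $j$th term.* Assume (4.3)–(4.5), and let $j$ be critical. Put $R=((I+W_j)_{K_j})^{-1}$, and let $\zeta$ be the restriction of $\xi_j$ to $K_j$. The Sherman–Morrison formula gives
$$f(I+W,K_j)=f(I+W_j,K_j)-\frac{\alpha\sigma_j(\mathbf 1^TR\zeta)^2}{1+\alpha\sigma_j\zeta^TR\zeta}.$$
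By (4.4), $\|\zeta-\mathbf 1\|^2\le28\Delta=o(p)$. Therefore
$$\mathbf 1^TR\zeta\ge\tfrac23|K_j|-o(p)=p/6-o(p).$$
The denominator is $1+O(\alpha p)=1+o(1)$. Both estimates are uniform in $j$. For large $p$, (4.2) and (4.5) now yield
$$\sigma_j\big(\theta-f(I+W,K_j)\big)\ge\frac{\alpha p^2}{40}-c_2\Delta=\Big(\frac\kappa{40}-c_2\Big)\Delta .$$
Choose $\kappa=41c_2$, and then choose $c$ as required in Step 1. The right side is positive, so (4.1) holds for $T=I+W$. By Lemma 4.2, $\mathcal F_N$ is not a test.

(c) Let $k=\lfloor p/2\rfloor$. The first term of a ladder with more than $k$ elements has $k+1$ elements and contains its predecessor, which has $k$ elements. The expected number of such pairs among the draws is at most
$$N^2\,\frac{k+1}{(p+1)^2}\binom pk^{-1}=O\big(N^22^{-p}p^{-1/2}\big),$$
which tends to zero. ∎

**Corollary 4.3.** *For all large $p$ there is a test with at most $\lceil3p^3\log p\rceil$ members in which any two distinct members $J,K$ with cardinalities in $[p/4,3p/4]$ satisfy $|J\setminus K|\ge p/20$.*

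*Proof.* For two draws with given cardinalities in this range, $|J\setminus K|$ is hypergeometric with mean at least $p/16$. By Hoeffding's inequality [9] it is less than $p/20$ with probability at most $\exp(-p/3200)$. There are only polynomially many pairs of draws, so the assertion follows from Theorem 4.1(a). ∎

**Remark 4.1.** The bounds in Theorem 4.1(a) and (b) differ by a factor of order $\log^2p$. They determine the exponent of the threshold, but we do not know its exact order.
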